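\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\relint}{ri}
\DeclareMathOperator{\linhull}{span}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\codim}{codim}
\newcommand{\R}{\mathbb{R}}

\title{An Exact Characterisation of Complete Alternance for Minimax and Chebyshev Problems with Cone Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

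\begin{document}
\maketitle

\begin{abstract}
A generalised complete alternance for a cone constrained minimax problem in $\R^d$ consists of $d+1$ subgradients and normal vectors whose determinants alternate in sign. It implies the first order sufficient optimality condition, and Dolgopolik proved the converse under each of four additional assumptions. We replace these assumptions with a necessary and sufficient condition. More generally, for any number $m$ of normal cones we determine exactly how many vectors from the subdifferential and from each cone can certify the sufficient optimality condition. We obtain a min-max formula for the least total number of vectors, which never exceeds $d+m+1$. In the original setting a generalised complete alternance is absent in precisely two configurations. One of them occurs in a linear program satisfying Slater's condition, so Dolgopolik's open problem on Robinson's constraint qualification has a negative answer. We also prove the bound $d+m+1$ for certificates made of active gradients in eigenvalue, semidefinite and second order cone problems.
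\end{abstract}

\section{Introduction}

Chebyshev's equioscillation theorem recognises a best uniform approximation by finitely many points at which the error alternates in sign. In its counterparts for nonlinear minimax problems the alternating quantities are determinants built from active gradients \cite{MalozemovPevnyi,DemyanovMalozemov}. Such \textit{alternance} conditions can be checked by elementary linear algebra and, in the equivalent language of \textit{cadres}, they underlie numerical methods \cite{ConnLi}.

Dolgopolik \cite{D} carried these conditions over to minimax and Chebyshev problems with cone constraints. For necessary optimality conditions he obtained a full equivalence: an alternance exists if and only if a Lagrange multiplier exists. For sufficient conditions the equivalence is only partial. A generalised complete alternance implies the first order sufficient optimality condition, but the converse is proved in \cite[Thrms.~2.24 and 4.6]{D} only when one of the sets involved has interior points or one of the normal cones is trivial, in most cases under further restrictions. The converse fails in general, and \cite[Example~2.28]{D} asks whether Robinson's constraint qualification restores it.

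Geometrically, one is looking for a small family of vectors that positively spans $\R^d$. Steinitz's theorem \cite{Steinitz} gives the bound $2d$. This is the bound in the finite characterisations of strong uniqueness by Smarzewski \cite{Smarzewski} and, recently, Goldsztejn \cite[Thrms.~2 and 3]{Goldsztejn}. The structure of positive spanning families was described by Davis \cite{Davis} and Reay \cite{Reay}. Bonnice and Reay \cite{BonniceReay} lowered the bound to $2d-k+1$ for sets with nonempty $k$-dimensional interior. Colourful versions, in which one vector is taken from each of many sets, were obtained by Ivanov \cite{Ivanov} and by B\'ar\'any and Qi \cite{BaranyQi}. These results give worst case bounds and do not determine the number of vectors needed for a given problem.

Our goal is to determine this number. Let $X_0$ be the subdifferential of the objective function, let $X_1,\ldots,X_m$ be the normal cones of the constraints, and let $L_I$ be the linear span of the sets $X_j$, $j\in I$. We prove that the least size of a positively spanning family drawn from these sets and including a subgradient is
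$$
 \min_{J}\ \max_{\Pi}\ \sum_{I\in\Pi}\big(1+\codim L_{J\setminus I}\big).
$$
Here $J\ni 0$ ranges over the index sets for which the sets $X_j$, $j\in J$, together positively span $\R^d$, and $\Pi$ ranges over the partitions of $J$ (Theorem~\ref{thrm:Main}). A generalised complete alternance exists exactly when this number is $d+1$. No constraint qualification, closedness or interiority assumption is needed. From this result we derive all possible lengths of a generalised alternance (Theorem~\ref{thrm:Lengths}) and the complete list of cases in which the converse in \cite[Thrm.~2.24]{D} fails (Theorem~\ref{thrm:TwoCones}). A separate argument gives sharp bounds for non-generalised alternance (Theorem~\ref{thrm:Irreducible}).

Several tools are borrowed. Section~\ref{sect:Multiple} is essentially a determinantal restatement of Reay's decomposition and Steinitz's theorem. Lemma~\ref{lem:Selection} relies on Rado's theorem and on the standard uncrossing argument for supermodular functions (see, e.g. \cite{Frank}). To our knowledge, that lemma and the four theorems named above are new.

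The paper has the following structure. Section~\ref{sect:Multiple} introduces multiple alternance, and Section~\ref{sect:Formula} proves the min-max formula. Section~\ref{sect:TwoCones} treats the setting of \cite{D}, and Section~\ref{sect:NonGen} deals with non-generalised alternance. Examples are collected in Section~\ref{sect:Examples}, while Chebyshev problems are considered in Section~\ref{sect:Chebyshev}.

\section{Alternance conditions for cone constrained minimax problems}

Consider the problem
$$
 \min\ F(x)=\max_{\omega\in W}f(x,\omega)\quad\text{subject to}\quad G(x)\in K,\quad x\in A. \eqno{(\mathcal P)}
$$
Here $A\subseteq\R^d$, $d\ge1$, is closed and convex, $K$ is a closed convex cone in a Banach space, and $W$ is a compact Hausdorff space. The functions $f$ and $\nabla_xf$ are jointly continuous, and $G$ is continuously Fr\'echet differentiable.

A feasible point $x_*$ is fixed throughout. Let $W(x_*)$ be the set of maximisers of $f(x_*,\cdot)$, let $K^*$ be the polar cone of $K$, and let $N_A(x_*)$ be the normal cone to $A$. Put
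\begin{gather*}
 \partial F(x_*)=\co\{\nabla_xf(x_*,\omega)\mid\omega\in W(x_*)\},\\
 \mathcal N(x_*)=\{[DG(x_*)]^*\lambda\mid\lambda\in K^*,\ \langle\lambda,G(x_*)\rangle=0\},\\
 \mathcal D(x_*)=\partial F(x_*)+\mathcal N(x_*)+N_A(x_*).
\end{gather*}
\textit{Robinson's constraint qualification} (RCQ) is the inclusion $0\in\interior\{G(x_*)+DG(x_*)(A-x_*)-K\}$. \textit{The first order growth condition} requires that $F(x)\ge F(x_*)+\rho|x-x_*|$ for some $\rho>0$ and all feasible $x$ near $x_*$.

\begin{theorem}[{\cite[Thrms.~2.3 and 2.8]{D}}]\label{thrm:Growth}
If $0\in\interior\mathcal D(x_*)$, then the first order growth condition holds at $x_*$. Under RCQ the converse is also true.
\end{theorem}

We therefore study the inclusion $0\in\interior\mathcal D(x_*)$.

\subsection{Multiple alternance and positive spanning families}\label{sect:Multiple}

Put $X_0=\partial F(x_*)$. Fix convex cones $X_1,\ldots,X_m$, containing the origin but not necessarily closed, such that
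$$
 X_1+\ldots+X_m=\mathcal N(x_*)+N_A(x_*).
$$
\textit{The standard decomposition}, used in \cite{D}, has $m=2$, $X_1=\mathcal N(x_*)$ and $X_2=N_A(x_*)$. The choice $m=1$ leads to the weak alternance of \cite[Remark~2.25]{D}. If $K$ is a product of cones, one may also use a separate cone $X_j$ for each factor.

Let $M=\{0,\ldots,m\}$, and let $\cone$ denote the convex conic hull, with $\cone\emptyset=\{0\}$. For $J\subseteq M$ put
$$
 C_J=\sum_{j\in J}\cone X_j,\qquad L_J=\linhull\bigcup_{j\in J}X_j,\qquad L_j=L_{\{j\}}.
$$
In particular, $L_\emptyset=\{0\}$. Fix also \textit{generating sets} $S_j\subseteq X_j$ with $\co S_0=X_0$ and $\cone S_j=X_j$ for $j\ge1$. Unless stated otherwise, $S_0$ is the set of active gradients $\nabla_xf(x_*,\omega)$, $\omega\in W(x_*)$.

\begin{lemma}\label{lem:Interior}
One has $0\in\interior\mathcal D(x_*)$ iff $C_M=\R^d$.
\end{lemma}

\begin{proof}
The origin is not interior to a nonempty convex set iff some nonzero linear functional is nonpositive on that set. Since $X_1,\ldots,X_m$ are cones containing the origin, a functional is nonpositive on $\mathcal D(x_*)$ iff it is nonpositive on every $X_j$, that is, on $C_M$. Finally, the only cone having the origin in its interior is $\R^d$.
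\end{proof}

All families of vectors below are finite and may contain repetitions. A \textit{relation} of a family $(V_i)$ is a vector $(t_i)$ with $\sum t_iV_i=0$. It is \textit{positive} if all $t_i>0$. A \textit{positive circuit} is a family of $p\ge1$ vectors of rank $p-1$ that has a positive relation. A family \textit{positively spans} a subspace $E$ if its conic hull is $E$. We use three standard facts (cf. \cite{Davis}).

\begin{itemize}
\item[(F1)] A nonempty family positively spans $E$ iff it spans $E$ and has a positive relation.
\item[(F2)] The families of a given size that positively span $\R^d$ form an open set.
\item[(F3)] Every nonzero nonnegative relation is a sum of positive relations of positive circuits, extended by zeros. In particular, each member of a positively spanning family lies in a positive circuit.
\end{itemize}
For (F3), note that a nonzero nonnegative relation of minimal support is supported on a positive circuit, and subtract multiples of such relations until nothing remains.

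A family is \textit{labelled} if each member is assigned an index $j$ such that this member lies in $X_j$. Its \textit{type} is the vector $n$, where $n_j$ is the number of members with label $j$. Its \textit{support} is $\{j\mid n_j>0\}$. We write $n(I)=\sum_{j\in I}n_j$.

By \cite[Prp.~2.16 and Remark~2.22]{D}, \textit{a generalised $p$-point alternance} for the standard decomposition is a labelled positive circuit of $p$ vectors whose support contains $0$. We take this as the definition for every decomposition. As in the proofs and examples of \cite{D}, labels other than $0$ may be absent. The alternance is \textit{complete} if $p=d+1$. The word ``generalised'' is dropped if every vector with label $j$ lies in $S_j$.

The next definition allows more than $d+1$ vectors.

\begin{definition}\label{def:Multiple}
Let a labelled family of $d+q$ vectors be divided into groups $V_{s,0},\ldots,V_{s,d_s}$, $s=1,\ldots,q$, where $d_s\ge0$ and $d_1+\ldots+d_q=d$. Put $U_s=[V_{s,1},\ldots,V_{s,d_s}]$ and $U=[U_1,\ldots,U_q]$. Let $\Delta_{s,i}$ be the determinant of the matrix obtained from $U$ by replacing the block $U_s$ with the $s$th group from which $V_{s,i}$ is omitted. The family is \textit{a generalised $q$-fold complete alternance} if $V_{1,0}$ has label $0$ and for each $s$:
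\begin{enumerate}
\item the numbers $\Delta_{s,0},\ldots,\Delta_{s,d_s}$ are nonzero and alternate in sign;
\item replacing any one column of $U_{s+1},\ldots,U_q$ with $V_{s,0}$ makes $U$ singular.
\end{enumerate}
The word ``generalised'' is again dropped if every vector with label $j$ lies in $S_j$.
\end{definition}

Let $E_s$ be the span of the columns of $U_1,\ldots,U_s$, and let $E_0=\{0\}$. Apply Cramer's rule to the system $U\beta=-V_{s,0}$. It shows that the two conditions hold for all $s$ iff $U$ is nonsingular and, for all $s$,
\begin{equation}\label{eq:Chain}
 V_{s,0}+\sum_{i=1}^{d_s}\beta_{s,i}V_{s,i}\in E_{s-1}\quad\text{for some }\beta_{s,i}>0.
\end{equation}
Indeed, $\beta_{s,i}=(-1)^i\Delta_{s,i}/\Delta_{s,0}$. Thus, the case $q=1$ is the usual complete alternance. A group with $s>1$ and $d_s=0$ is called \textit{idle}. Deleting an idle group leaves a $(q-1)$-fold alternance.

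\begin{proposition}\label{prp:Chain}
A labelled family of $d+q$ vectors can be arranged as a generalised $q$-fold complete alternance iff it positively spans $\R^d$ and its support contains $0$. Any positive circuit in such a family that contains a vector with label $0$ can serve as the first group.
\end{proposition}

\begin{proof}
Let an alternance be given. If its conic hull contains $E_{s-1}$, then by \eqref{eq:Chain} it contains $-V_{s,i}$ for all $i$, and hence contains $E_s$. By induction it equals $E_q=\R^d$.

Conversely, take as the first group a positive circuit containing a vector with label $0$, which exists by (F3). Call this vector $V_{1,0}$. Suppose that $s-1$ groups have been chosen and some vectors remain. Projecting a positive relation of the whole family shows that the images of the remaining vectors in $\R^d/E_{s-1}$ have a positive relation. So these images contain a positive circuit, possibly a single zero vector. Take the corresponding vectors as the $s$th group. Then \eqref{eq:Chain} holds, and the columns of $U_s$ are linearly independent modulo $E_{s-1}$. When no vectors remain, the columns of $U$ form a basis of $\R^d$. The number of groups is therefore $q$.
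\end{proof}

\begin{corollary}\label{crlr:Steinitz}
One has $0\in\interior\mathcal D(x_*)$ iff a generalised $q$-fold complete alternance exists for some $q$, iff a $q$-fold complete alternance exists for some $q$. If $\partial F(x_*)\ne\{0\}$, one can take $q\le d$.
\end{corollary}

\begin{proof}
Either kind of alternance gives $C_M=\R^d$. Conversely, if $C_M=\R^d$, then finitely many vectors from the sets $S_j$ positively span $\R^d$. Add a vector from $S_0$, nonzero if possible. Apply Proposition~\ref{prp:Chain} to a circuit through this vector and delete the idle groups. If the added vector is nonzero, then all $d_s\ge1$, so $q\le d$. It remains to use Lemma~\ref{lem:Interior}.
\end{proof}

\subsection{A min-max formula for generalised alternance}\label{sect:Formula}

We need Rado's theorem \cite{Rado} in the defect form due to Perfect \cite{Perfect}. For finitely many subspaces $Z_i\subseteq\R^d$, $i\in Q$, it states that the largest rank of a family $(z_i)_{i\in Q}$ with $z_i\in Z_i$ is
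\begin{equation}\label{eq:Rado}
 \min_{R\subseteq Q}\Big(\dim\sum_{i\in R}Z_i+|Q\setminus R|\Big).
\end{equation}
The following lemma concerns arbitrary convex sets, for which we use the notation $L_I$ and the notion of type as above. Partitions always consist of nonempty sets.

\begin{lemma}\label{lem:Selection}
Let $J$ be a nonempty finite set, and let $X_j\subseteq\R^d$, $j\in J$, be nonempty convex sets such that $E=\sum_{j\in J}\cone X_j$ is a subspace. Put $g(I)=1+\dim E-\dim L_{J\setminus I}$. Then:
\begin{enumerate}
\item given integers $n_j\ge1$, $j\in J$, a family of type $n$ positively spanning $E$ exists iff
\begin{equation}\label{eq:Type}
 n(I)\ge g(I)\quad\text{for all nonempty }I\subseteq J;
\end{equation}
\item the least size of a family with support $J$ that positively spans $E$ is $\max_\Pi\sum_{I\in\Pi}g(I)$, where $\Pi$ ranges over the partitions of $J$.
\end{enumerate}
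\end{lemma}

\begin{proof}
\textbf{Part 1.} Suppose that such a family exists. The images in $E/L_{J\setminus I}$ of the $n(I)$ vectors with labels in $I$ span this quotient. By (F1) they are linearly dependent. This gives \eqref{eq:Type}.

Now let \eqref{eq:Type} hold. The case $E=\{0\}$ is trivial, so suppose that $\dim E\ge1$ and fix coordinates in $E$. Put $N=n(J)$, and choose a map $c\colon\{1,\ldots,N\}\to J$ taking each value $j$ exactly $n_j$ times. We first solve the problem for the subspaces $L_j$, and then move the solution into the sets $X_j$.

Fix an index $k$ and apply \eqref{eq:Rado} with $Q=\{1,\ldots,N\}\setminus\{k\}$ and $Z_i=L_{c(i)}$. For $R\subseteq Q$ put $I=J\setminus c(R)$, so that $\sum_{i\in R}Z_i=L_{J\setminus I}$. If $I=\emptyset$, this sum is $E$. Otherwise
$$
 |Q\setminus R|\ge n(I)-1\ge\dim E-\dim L_{J\setminus I}.
$$
Hence the minimum in \eqref{eq:Rado} is at least $\dim E$. Consequently, some minor of order $\dim E$ that avoids the $k$th column is a nonzero polynomial on the vector space $\prod_iL_{c(i)}$.

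The product of these $N$ polynomials is nonzero. Thus, there are vectors $u_i\in L_{c(i)}$ that still span $E$ after any one of them is deleted. Each $u_k$ is then a linear combination of the others, so the space of relations of $(u_i)$ lies in no coordinate hyperplane. A real vector space is not a finite union of proper subspaces. Therefore there is a relation $(t_i)$ with all $t_i\ne0$. The vectors $w_i=t_iu_i$ satisfy
\begin{equation}\label{eq:w}
 w_i\in L_{c(i)},\qquad\sum_{i=1}^Nw_i=0,\qquad\linhull\{w_1,\ldots,w_N\}=E.
\end{equation}

Put $\widehat X_j=\{tv\mid t>0,\ v\in X_j\}$. This set is convex, its affine hull is $L_j$, and $\widehat X_j+\cone X_j\subseteq\widehat X_j$. Choose $a_j\in\relint\widehat X_j$. Since $E$ is a subspace, $-\sum_ja_j=\sum_jb_j$ for some $b_j\in\cone X_j$. The vectors $v_j=a_j+b_j$ lie in $\relint\widehat X_j$ and sum to zero. Define
$$
 V_i(\varepsilon)=\frac{v_{c(i)}}{n_{c(i)}}+\varepsilon w_i,\qquad i=1,\ldots,N.
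$$
These vectors sum to zero, and $V_i(\varepsilon)\in\widehat X_{c(i)}$ for small $\varepsilon$. By \eqref{eq:w}, some minor of order $\dim E$ of $[w_1,\ldots,w_N]$ is nonzero. It is the leading coefficient of the corresponding minor of $[V_1(\varepsilon),\ldots,V_N(\varepsilon)]$, viewed as a polynomial in $\varepsilon$. Hence for small $\varepsilon>0$ the vectors $V_i(\varepsilon)$ span $E$, and by (F1) they span it positively. Multiplying them by suitable positive numbers puts them into the sets $X_{c(i)}$.

\textbf{Part 2.} Summing \eqref{eq:Type} over a partition gives the lower bound. For the upper bound, take an integer solution $n$ of \eqref{eq:Type} with the least value of $n(J)$. Every solution automatically satisfies $n_j\ge g(\{j\})\ge1$.

Call a nonempty set $I$ \textit{tight} if $n(I)=g(I)$. Each $j$ lies in a tight set, for otherwise $n_j$ could be decreased. The function $I\mapsto\dim L_I$ is submodular, so $g$ is supermodular. If two tight sets $I$ and $I'$ intersect, then
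$$
 n(I\cup I')+n(I\cap I')=g(I)+g(I')\le g(I\cup I')+g(I\cap I').
$$
Together with \eqref{eq:Type}, this shows that $I\cup I'$ is tight. The maximal tight sets therefore form a partition $\Pi$ of $J$, and $n(J)=\sum_{I\in\Pi}g(I)$. Part~1 provides a family of this size.
\end{proof}

We return to the problem $(\mathcal P)$. For $J\subseteq M$ with $C_J=\R^d$ define
\begin{equation}\label{eq:qJ}
 q(J)=\max_{\Pi}\sum_{I\in\Pi}\big(1+\codim L_{J\setminus I}\big)-d,
\end{equation}
where $\Pi$ ranges over the partitions of $J$. The partition $\{J\}$ shows that $q(J)\ge1$. The next theorem is our main result.

\begin{theorem}\label{thrm:Main}
Let $x_*$ be any feasible point of $(\mathcal P)$. Then:
\begin{enumerate}
\item if $n$ is a nonnegative integer vector with support $J\ni0$ and $n(J)=d+q$, then a generalised $q$-fold complete alternance of type $n$ exists iff $C_J=\R^d$ and $n(I)\ge1+\codim L_{J\setminus I}$ for all nonempty $I\subseteq J$;

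\item if $0\in\interior\mathcal D(x_*)$, then the least $q$ for which a generalised $q$-fold complete alternance exists is
$$
 q_*=\min\{q(J)\mid 0\in J\subseteq M,\ C_J=\R^d\};
$$

\item a generalised complete alternance exists iff there is a set $J\ni0$ such that $C_J=\R^d$ and
$$
 \sum_{I\in\Pi}\big(1+\codim L_{J\setminus I}\big)\le d+1\quad\text{for every partition $\Pi$ of $J$};
$$

\item if $C_J=\R^d$, then $q(J)\le|J|$, with equality iff $\R^d$ is the direct sum of the subspaces $L_j$, $j\in J$. In particular, if $0\in\interior\mathcal D(x_*)$, then $q_*\le m+1$, and $q_*\le m$ when $0\notin\partial F(x_*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Parts 1--3.} A family with support $J$ can positively span $\R^d$ only if $C_J=\R^d$. For each such $J$ apply Lemma~\ref{lem:Selection} with $E=\R^d$, and then use Proposition~\ref{prp:Chain}. In Part~2 the set $J=M$ is eligible by Lemma~\ref{lem:Interior}.

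\textbf{Part 4.} Given a partition $\Pi$ of $J$, put $H_I=L_{J\setminus I}^\perp$ for $I\in\Pi$. The sum of these subspaces is direct. Indeed, let $\sum_Ih_I=0$ with $h_I\in H_I$. Each $h_{I'}$ with $I'\ne I$ is orthogonal to $L_I$, and hence so is $h_I$. Thus $h_I$ is orthogonal to $L_I+L_{J\setminus I}=\R^d$, and $h_I=0$. It follows that
\begin{equation}\label{eq:Defect}
 \sum_{I\in\Pi}\big(1+\codim L_{J\setminus I}\big)-d=|\Pi|-\dim\bigcap_{I\in\Pi}L_{J\setminus I}.
\end{equation}
So $q(J)\le|J|$, with equality iff $\bigcap_{j\in J}L_{J\setminus\{j\}}=\{0\}$. This intersection contains $L_j\cap L_{J\setminus\{j\}}$ for each $j$, so if it is trivial, then the sum of the $L_j$ is direct. The converse is immediate.

Finally, if $C_M=\R^d$ and the sum $L_0+\ldots+L_m$ is direct, then $\cone X_0=L_0$. Hence $-v\in\cone X_0$ for any $v\in X_0$, which gives $0\in X_0$.
\end{proof}

The number $p$ of points in an alternance is discussed informally in \cite[Sect.~2.3]{D}. For generalised alternance, Lemma~\ref{lem:Selection} determines all its possible values, whether or not $0\in\interior\mathcal D(x_*)$.

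\begin{theorem}\label{thrm:Lengths}
Let $0\in J\subseteq M$. Put $E=C_J\cap(-C_J)$, $X_j'=X_j\cap E$ and $L_I'=\linhull\bigcup_{j\in I}X_j'$. A generalised $p$-point alternance with support $J$ exists iff $X_0'\ne\emptyset$, $|J|\le p\le\dim E+1$, and
\begin{equation}\label{eq:Admissible}
 \sum_{I\in\Pi}\big(1+\dim E-\dim L'_{J\setminus I}\big)\le\dim E+1\quad\text{for every partition $\Pi$ of $J$}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $z=\sum t_iV_i\in E$ with $t_i>0$ and $V_i\in C_J$. Then $-t_iV_i=-z+\sum_{k\ne i}t_kV_k\in C_J$, so every $V_i$ lies in $E$. Therefore $\sum_{j\in J}\cone X_j'=E$, and every positive circuit with support $J$ lies in $E$.

Let an alternance with support $J$ be given. Then $X_0'\ne\emptyset$ and the bounds on $p$ hold. Add $\dim E+1-p$ vectors from the sets $X_j'$, $j\in J$, to obtain a family spanning $E$, and let $n$ be its type. For nonempty $I\subseteq J$, the images in $E/L'_{J\setminus I}$ of the vectors with labels in $I$ span this quotient. They are linearly dependent, since the alternance has a member with label in $I$. Thus $n(I)\ge1+\dim E-\dim L'_{J\setminus I}$. Summing over $\Pi$ gives \eqref{eq:Admissible}.

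Conversely, apply Lemma~\ref{lem:Selection} to the sets $X_j'$. It yields a family of $\dim E+1$ vectors with support $J$ that positively spans $E$, that is, a positive circuit. Now take any positive circuit with support $J$ and more than $|J|$ members, and let $\beta$ be its positive relation. Two members, say $V_1$ and $V_2$, have the same label. Replace them with $(\beta_1V_1+\beta_2V_2)/(\beta_1+\beta_2)$. The new family has a positive relation, and its relations lift injectively to those of the old one. So it is a positive circuit with support $J$ and one member fewer. Repeating this step gives every $p\ge|J|$.
\end{proof}

\subsection{The case of two normal cones}\label{sect:TwoCones}

For $m=2$, and in particular for the standard decomposition, all obstructions can be listed explicitly. The two assumptions of the next theorem are necessary for the existence of a generalised complete alternance.

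\begin{theorem}\label{thrm:TwoCones}
Let $m=2$, $0\in\interior\mathcal D(x_*)$ and $\partial F(x_*)\ne\{0\}$. A generalised complete alternance exists at $x_*$ iff neither of the following conditions holds:
\begin{itemize}
\item[\rm(A)] for some $j$ the subspaces $L_j$ and $L_{M\setminus\{j\}}$ are both nonzero and meet only at the origin;
\item[\rm(B)] there is a one-dimensional subspace $\ell\subseteq L_0\cap L_1\cap L_2$ such that
$$
 \R^d/\ell=(L_0/\ell)\oplus(L_1/\ell)\oplus(L_2/\ell),
$$
and neither $C_{\{0,1\}}$ nor $C_{\{0,2\}}$ equals $\R^d$.
\end{itemize}
Moreover, $q_*=3$ if $L_0,L_1,L_2$ are nonzero and their sum is direct. In all other cases covered by {\rm(A)} or {\rm(B)} one has $q_*=2$.
\end{theorem}

\begin{proof}
Under (A), every labelled vector lies in one of two complementary nonzero subspaces $E'$ and $E''$. A positively spanning family has at least $\dim E'+1$ nonzero members in $E'$ and at least $\dim E''+1$ in $E''$. Hence $q_*\ge2$.

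Under (B), the only set $J\ni0$ with $C_J=\R^d$ is $M$, and $\bigcap_jL_{M\setminus\{j\}}=\ell$. Formula \eqref{eq:Defect} for the partition into singletons gives $q_*\ge2$.

Now suppose that neither condition holds, and put $J=\{j\mid L_j\ne\{0\}\}$. Then $0\in J$ and $C_J=\R^d$. A partition of $J$ into two sets has a singleton $\{j\}$ as one part. Since (A) fails, $L_j\cap L_{J\setminus\{j\}}\ne\{0\}$, so the right-hand side of \eqref{eq:Defect} is at most $1$. Therefore $q(J)=1$, unless $J=M$ and the subspace $\ell=\bigcap_jL_{M\setminus\{j\}}$ has dimension at most one.

In this remaining case,
$$
 \{0\}\ne L_j\cap L_{M\setminus\{j\}}\subseteq\ell\quad\text{for all }j.
$$
So $\dim\ell=1$ and all three intersections equal $\ell$. This gives the direct sum in (B). As (B) fails, $C_{\{0,j\}}=\R^d$ for some $j\in\{1,2\}$. Since $\ell\subseteq L_0\cap L_j$, formula \eqref{eq:Defect} gives $q(\{0,j\})=1$. Thus $q_*=1$ in every case.

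For the last statement, apply Part~4 of Theorem~\ref{thrm:Main} to $J=\{j\mid L_j\ne\{0\}\}$. It gives $q_*\le2$, unless the three subspaces are nonzero and their sum is direct. In that case $M$ is the only eligible set and $q(M)=3$.
\end{proof}

Taking $X_2=\{0\}$ excludes (B). This settles the case of one normal cone and also gives an exact criterion for weak complete alternance.

\begin{corollary}\label{crlr:OneCone}
If $m=1$, then a generalised complete alternance exists iff $0\in\interior\mathcal D(x_*)$ and either $X_1=\{0\}$ or $L_0\cap L_1\ne\{0\}$.
\end{corollary}

\subsection{Non-generalised alternance}\label{sect:NonGen}

For arbitrary generating sets no comparably simple criterion can be expected, by the familiar correspondence between positive circuits and directed cycles. Take a directed graph on the vertices $0,\ldots,d$, and let $F(x)$ be the maximum of $x^{(a)}-x^{(b)}$ over its arcs $(a,b)$, where $x^{(0)}=0$. The positive circuits of active gradients at the origin are the directed cycles. So a complete alternance exists iff the graph has a Hamiltonian cycle. However, the generating sets of many conic problems have the following property.

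\begin{definition}
A nonempty set $T\subseteq\R^d$ is \textit{irreducible} if $T\setminus E$ is dense in $T$ for every linear subspace $E$ that does not contain $T$.
\end{definition}

Every nonempty convex set, including a singleton, is irreducible: move a point of $T\cap E$ slightly towards a point of $T\setminus E$. The image of a connected real analytic manifold under an analytic map is also irreducible, since the zero set of a nonzero analytic function on such a manifold is nowhere dense.

\begin{lemma}\label{lem:Generic}
Let $Z_1,\ldots,Z_N$ be irreducible, and let an open set $\mathcal O\subseteq(\R^d)^N$ meet $\prod_iZ_i$. Then there is a family $(V_i)\in\mathcal O\cap\prod_iZ_i$ such that, for every index set $B$ and every $i\notin B$,
$$
 V_i\in\linhull\{V_b\mid b\in B\}\quad\Longrightarrow\quad Z_i\subseteq\linhull\{V_b\mid b\in B\}.
$$
\end{lemma}

\begin{proof}
Choose a family in $\mathcal O\cap\prod_iZ_i$ that maximises the sum of the ranks of all its subfamilies. If the implication fails for some $B$ and $i$, move $V_i$ within $Z_i$ to a nearby point outside the span. A sufficiently small move keeps the family in $\mathcal O$ and decreases no rank. It increases the rank of the subfamily indexed by $B\cup\{i\}$, which contradicts maximality.
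\end{proof}

\begin{theorem}\label{thrm:Irreducible}
Let $0\in\interior\mathcal D(x_*)$.
\begin{enumerate}
\item Suppose that some $S_j$ contains an irreducible set $T$ spanning $\R^d$, and that $j=0$ or $\mathcal N(x_*)+N_A(x_*)\ne\R^d$. Then a complete alternance exists.

\item Suppose that each $S_j$ is a finite union of irreducible pieces. Let $T_1,\ldots,T_k$ be all the pieces, with $T_1$ a piece of $S_0$. Then a $q$-fold complete alternance with $q\le k$ exists. One can take $q\le k-1$ if
\begin{equation}\label{eq:Overlap}
 \linhull T_1\cap\linhull(T_2\cup\ldots\cup T_k)\ne\{0\}.
\end{equation}
Condition \eqref{eq:Overlap} holds whenever $0\notin\partial F(x_*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} Choose a positively spanning family $V_2,\ldots,V_N$ from the generating sets. Apply Lemma~\ref{lem:Generic} with $\mathcal O=(\R^d)^N$, $Z_1=T$ and $Z_i=\{V_i\}$ for $i\ge2$, and give $V_1$ the label $j$. By (F3), the vector $V_1$ lies in a positive circuit. It belongs to the span of the other members of this circuit, and hence so does $T$. Thus the circuit has rank $d$ and positively spans $\R^d$. Under either of the two assumptions it contains a vector with label $0$.

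\textbf{Part 2.} Choose finitely many vectors from each piece, at least one from each, so that the vectors chosen from $T_r$ span $\linhull T_r$ and the whole family positively spans $\R^d$. Both properties survive small perturbations within the pieces. So we may assume that the family satisfies the conclusion of Lemma~\ref{lem:Generic}, with $Z_i$ the piece from which $V_i$ was chosen.

Apply Proposition~\ref{prp:Chain}, starting with a positive circuit that uses $T_1$, and delete the idle groups. By \eqref{eq:Chain}, each member of the $s$th group lies in the span of the other members of the first $s$ groups. Its whole piece therefore lies in $E_s$. On the other hand, for $s>1$ no member of the $s$th group lies in $E_{s-1}$, because the group projects to a circuit with at least two members. Thus different groups use disjoint collections of pieces, and $q\le k$. If the first group uses at least two pieces, then $q\le k-1$.

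Assume \eqref{eq:Overlap}. For a relation $t$ of the family, let $\pi(t)$ be the sum of $t_iV_i$ over the vectors chosen from $T_1$. By \eqref{eq:Overlap}, the linear map $\pi$ is nonzero. The positive relations form a nonempty open subset of the space of relations, so $\pi$ is nonzero on one of them. By (F3), it is nonzero on the relation of some positive circuit. This circuit uses both $T_1$ and another piece, and we take it as the first group.

Finally, if \eqref{eq:Overlap} fails, then the two subspaces in it are complementary. Hence $\cone T_1=\linhull T_1$, which implies $0\in\co T_1\subseteq\partial F(x_*)$.
\end{proof}

\begin{remark}\label{rmrk:Comparison}
(i)~Suppose that $m=1$ and both $S_0$ and $S_1$ are irreducible. Then a complete alternance exists iff a generalised one does. Indeed, by Corollary~\ref{crlr:OneCone} it suffices to apply Part~1 when $X_1=\{0\}$, and Part~2 with $k=2$ when $L_0\cap L_1\ne\{0\}$.

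\noindent(ii)~All four cases of \cite[Thrm.~2.24]{D} are contained in the results above. In the first, $\partial F(x_*)$ has interior points. In the second, one normal cone has interior points and the sum of the two cones is not $\R^d$. Both follow from Part~1 with $S_j=X_j$ for all $j$. In the remaining two cases, one normal cone is trivial and the relative interior of the other contains a nonzero point of $-\partial F(x_*)$. Corollary~\ref{crlr:OneCone} requires only that the two linear spans intersect nontrivially. \qed
\end{remark}

\subsection{Examples}\label{sect:Examples}

\subsubsection{Problems with linear constraints}

Below $e_1,\ldots,e_d$ is the canonical basis and $x_*=0$.

The open problem in \cite[Example~2.28]{D} asks whether RCQ, together with the conditions $0\in\interior\mathcal D(x_*)$ and $\partial F(x_*)\ne\{0\}$, guarantees a generalised complete alternance. Both counterexamples to the unrestricted converse in \cite{D} fall under (A). The one in \cite[Remark~2.25]{D} has no constraint $G(x)\in K$, so it satisfies RCQ vacuously, but its feasible set has empty interior and $0\in\partial F(x_*)$. Configuration (B) shows that the answer remains negative without these degeneracies.

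\begin{example}\label{ex:Slater}
Let $d=3$, and consider the linear program
$$
 \min\ x^{(3)}\quad\text{s.t.}\quad x^{(1)}-x^{(3)}\le0,\quad -x^{(1)}-x^{(3)}\le0,\quad x\in A=\{x\mid|x^{(2)}|\le x^{(3)}\}.
$$
The point $e_3\in\interior A$ satisfies both inequalities strictly, so Slater's condition and RCQ hold. For the standard decomposition,
$$
 X_0=\{e_3\},\qquad X_1=\cone\{\pm e_1-e_3\},\qquad X_2=\cone\{\pm e_2-e_3\}.
$$
Thus $C_M=\R^3$ and $0\notin\partial F(x_*)$. Condition (B) holds with $\ell=\R e_3$, so no generalised complete alternance exists. The groups $(e_3,\ e_1-e_3,\ -e_1-e_3)$ and $(e_2-e_3,\ -e_2-e_3)$ form a $2$-fold complete alternance. \qed
\end{example}

\begin{example}
Both bounds on $q_*$ in Theorem~\ref{thrm:Main} are attained for every $m\ge1$. Let $d=m+1$, and use one cone for each $j=1,\ldots,m$.

First minimise $|x^{(d)}|$ subject to $x^{(j)}=0$. The subspaces $L_j$ are the coordinate axes, so $q_*=m+1$.

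Next minimise $x^{(d)}$ subject to $\pm x^{(j)}\le x^{(d)}$. Then $X_0=\{e_d\}$ and $X_j=\cone\{\pm e_j-e_d\}$. Only $J=M$ is eligible, and the partition into singletons gives $q_*\ge(2m+1)-d=m$.

Since convex sets are irreducible, the choice $S_j=X_j$ shows that both bounds in Part~2 of Theorem~\ref{thrm:Irreducible} are sharp as well. \qed
\end{example}

\begin{example}
Let $d=4$, $W=[\pi/2,2\pi]$ and $f(x,\omega)=x^{(1)}\cos\omega+x^{(2)}\sin\omega$. Impose the constraints $\pm x^{(3)}-x^{(1)}\le0$, and let $A=\{x\mid|x^{(4)}|\le x^{(2)}\}$. Then
$$
 \cone X_0=\linhull\{e_1,e_2\},\qquad X_1=\cone\{-e_1\pm e_3\},\qquad X_2=\cone\{-e_2\pm e_4\}.
$$
None of the four assumptions of \cite[Thrm.~2.24]{D} holds. However, $C_M=\R^4$ and both (A) and (B) fail, so a generalised complete alternance exists. By Theorem~\ref{thrm:Main}, its type must be $(1,2,2)$. One choice consists of $(e_1+e_2)/2$, $-e_1\pm e_3$ and $-e_2\pm e_4$.

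In any such alternance the first two coordinates of the vector with label $0$ must be positive. No active gradient has this property, so a non-generalised complete alternance does not exist. The arc $S_0$ and the sets $S_1=X_1$, $S_2=X_2$ are irreducible. Hence Remark~\ref{rmrk:Comparison}(i) does not extend to $m=2$. \qed
\end{example}

\subsubsection{Semidefinite and second order cone problems}

Let $B(x)$ be a continuously differentiable symmetric matrix function, and consider the problem
\begin{equation}\label{probl:Conic}
 \min\ F(x)=\lambda_{\max}(B(x))\quad\text{s.t.}\quad G_j(x)\in K_j,\quad j=1,\ldots,m.
\end{equation}
Each $K_j$ is a cone of negative semidefinite matrices or a second order cone of dimension at least three. We write $F(x)=\max_{|\omega|=1}\omega^TB(x)\omega$. A smooth objective corresponds to a $1\times1$ matrix $B$. We use one cone $X_j$ for each constraint, with the natural generating sets (cf. \cite[Sect.~2.4]{D}).

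For a semidefinite constraint,
$$
 S_j=\Big\{\big(u^TD_{x_i}G_j(x_*)u\big)_{i=1}^d\Bigm||u|=1,\ G_j(x_*)u=0\Big\}.
$$
This set is empty, a singleton, or a polynomial image of a connected sphere. The set $S_0$ has the same form, with $B$ in place of $G_j$ and $u$ ranging over the unit sphere of the leading eigenspace of $B(x_*)$.

For a second order cone constraint with $G_j(x_*)=0$, the set $S_j$ consists of the vectors $[DG_j(x_*)]^*(-1,v)$ with $|v|=1$. If $G_j(x_*)\ne0$, it is empty or a singleton.

Every nonempty $S_j$ is thus irreducible. Theorems~\ref{thrm:Growth} and \ref{thrm:Irreducible} and Corollary~\ref{crlr:Steinitz} give the following result.

\begin{corollary}
Let RCQ hold at a feasible point $x_*$ of problem \eqref{probl:Conic}. The first order growth condition holds at $x_*$ iff a $q$-fold complete alternance with $q\le m+1$ exists. If $0\notin\partial F(x_*)$, then $m+1$ can be replaced with $m$. In particular, first order growth is equivalent to the existence of a non-generalised complete alternance when $m=0$, and also when $m=1$ and $0\notin\partial F(x_*)$.
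\end{corollary}

\section{Alternance conditions for Chebyshev problems with cone constraints}\label{sect:Chebyshev}

Given a continuous function $\psi\colon W\to\R$, consider the problem
$$
 \min\ F(x)=\max_{\omega\in W}|f(x,\omega)-\psi(\omega)|\quad\text{subject to}\quad G(x)\in K,\quad x\in A.\eqno{(\mathcal C)}
$$
It has the form $(\mathcal P)$ with the index set $W\times\{1,-1\}$. If $F(x_*)>0$, its set of active gradients is
$$
 S_0=\big\{\sign\big(f(x_*,\omega)-\psi(\omega)\big)\nabla_xf(x_*,\omega)\bigm||f(x_*,\omega)-\psi(\omega)|=F(x_*)\big\}.
$$
First order growth is known here as local strong uniqueness. Theorems~\ref{thrm:Growth}, \ref{thrm:TwoCones} and \ref{thrm:Irreducible} and Corollary~\ref{crlr:Steinitz} apply directly and give the following completion of \cite[Thrm.~4.6]{D}.

\begin{theorem}\label{thrm:Chebyshev}
Let RCQ hold at a feasible point $x_*$ of $(\mathcal C)$ with $F(x_*)>0$ and $\partial F(x_*)\ne\{0\}$. For the standard decomposition the following statements are equivalent:
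\begin{enumerate}
\item the first order growth condition holds at $x_*$;
\item a generalised $q$-fold complete alternance with $q\le3$ exists;
\item a $q$-fold complete alternance with $q\le d$ exists.
\end{enumerate}
When they hold, one can take $q=1$ in the second statement iff neither {\rm(A)} nor {\rm(B)} holds. If the generating sets consist of $k$ irreducible pieces in total, one can take $q\le\min\{k,d\}$ in the third statement.
\end{theorem}

\begin{example}
Consider the unconstrained minimisation of the spectral norm
$$
 \|B(x)\|=\max_{|u|=|v|=1}|u^TB(x)v|
$$
of a continuously differentiable real rectangular matrix function, and suppose that $\sigma=\|B(x_*)\|>0$. The points of maximal deviation are the pairs $(\pm\sigma^{-1}B(x_*)v,\,v)$, where $v$ is a unit vector in the leading right singular subspace. Both signs give the active gradient
$$
 \big(\sigma^{-1}v^TB(x_*)^TD_{x_i}B(x_*)v\big)_{i=1}^d.
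$$
So $S_0$ is a singleton or a polynomial image of a connected sphere, and $k=1$. Thus $x_*$ is locally strongly unique iff some $d+1$ pairs of leading singular vectors give a complete alternance. The general criteria in \cite{Smarzewski,Goldsztejn} allow up to $2d$ points. \qed
\end{example}

\section{Conclusions}

We gave a necessary and sufficient condition for the existence of a generalised complete alternance in cone constrained minimax and Chebyshev problems. Once it is known which collections of the sets $X_j$ positively span the space, the possible types and the least size of a certificate depend only on the dimensions of their linear spans. In the setting of \cite{D} there are exactly two obstructions, and $d+3$ vectors always suffice. For non-generalised alternance with irreducible generating sets we proved sharp bounds, and an exact criterion when $m=1$. We do not have an exact non-generalised criterion for several semidefinite or second order cone constraints, and this remains a natural question.

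\end{document}
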